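# The Information Cost of Search Space Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Senadeera et al. speed up level set estimation by letting the length scale of a squared exponential kernel vary over the search space. They bound the resulting maximum information gain by $O((\log T)^{d+1})$. This paper determines how far that bound can be improved on convex domains. Every continuous, non-constant warp of their one-parameter form has information gain of exact order $(\log T)^{d+1}/(\log\log T)^{d-1}$. Any such warp therefore costs a factor $\log\log T$ over the stationary kernel. We also find the leading constant of the worst case, and the exact order for non-degenerate warps with several parameters. Changing the warp between rounds can cost far more. In dimension at least two, a preassigned schedule of coordinatewise warps of smoothness $\nu$ can force the ambiguity rule to incur regret of order $T^{(\nu+d)/(2\nu+d)}$, although every kernel is well specified. This exponent is tight.

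**Keywords:** Level set estimation · Gaussian processes · Information gain · Lower bounds

## 1 Introduction

A designer who needs many settings that meet a specification must locate a level set with few expensive trials. Gaussian process (GP) methods choose each trial from a posterior model. Their guarantees depend on the maximum information gain $\gamma_T$, which measures how much the model can learn from $T$ trials.

Senadeera et al. [14] warp the model by shortening its length scale where the level is likely to be found. Their analysis confines the length scale to a fixed range, bounds the regret in terms of $\gamma_T$, and shows that $\gamma_T=O((\log T)^{d+1})$. The last bound is the classical one for the stationary kernel [15], which suggests that warping is free. Two questions remain: 1) the stationary bound is now known to be loose, so the two gains may differ, and 2) the algorithm changes its kernel every round, whereas $\gamma_T$ describes a single kernel.

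We answer the first question exactly. The main step is a lower bound that needs only continuity of the warp. It uses a Wronskian whose leading coefficient does not depend on where the warp takes its values. For the second question, we find the worst regret exponent over preassigned schedules of warps in dimension at least two.

### 1.1 Related Work

For the stationary squared exponential kernel, Iwazaki [7] improved the bound of [15] to $O((\log T)^{d+1}/(\log\log T)^d)$. Janz et al. [8] proved that this order is exact. Their results also give $O((\log T)^{d+1})$ for analytic kernels, and hence for analytic warps, but their lower bounds concern stationary kernels. We know of no earlier lower bound separating the kernel of Gibbs [5] and Paciorek and Schervish [12] from the stationary one.

Our upper bounds use the low-rank approach of [8,16]. Kielstra and Lindsey [9] interpolate in the length scale to obtain fast algorithms. We adapt that idea by using few nodes of high multiplicity. Our leading constant comes from Zolotarev's rational approximation problem, which Beckermann and Townsend [3] use to bound singular values. Wronskians are a classical tool for proving that exponentials are linearly independent, and we need a quantitative multivariate version.

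Regret guarantees with changing kernels are available for stationary length scales [4,17] and for finite libraries of input warps [2]. Our schedule combines bump functions, as in [13], with the freedom to change the length scale locally. The matching upper bound uses local polynomial models, as in [10].

### 1.2 Problem Definition

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with non-empty interior. A query at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. For a level $h$ attained by $f$, the regret is $R_T=\sum_{t\le T}|f(x_t)-h|$. The maximum information gain of a kernel $k$ is
$$\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det(I+\sigma^{-2}K),\qquad K=[k(x_s,x_t)]_{s,t\le T}.$$
Throughout, $L=\log T$ and $T\to\infty$. The constants $c,C>0$ do not depend on $T$, and $\tilde O$ hides powers of $L$.

### 1.3 Background

**Gaussian Processes.** Suppose $k(x,x)=1$, and write $\|\cdot\|_k$ for its reproducing kernel Hilbert space (RKHS) norm. Let $\mu_t,\sigma_t$ be the posterior mean and standard deviation given the first $t-1$ observations. Then
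$$\sigma_t(x)=\sup\Big\{e(x):\ \|e\|_k^2+\sigma^{-2}\sum_{s<t}e(x_s)^2\le1\Big\}.\tag{1}$$
For a fixed kernel, $\sum_{t\le T}\sigma_t(x_t)^2\le C\gamma_T$ [15]. If $\|f\|_k\le1$, then under any adaptive sampling rule, with probability at least $1-\delta$, for all $t$ and $x$ [1],
$$|\mu_t(x)-f(x)|\le\big(1+\sqrt{2\gamma_t+2\log(1/\delta)}\big)\sigma_t(x).\tag{2}$$

**Low-Rank Approximation.** Suppose $T$ unit vectors lie within squared distance $\eta$ of an $N$-dimensional subspace. By Weyl's inequality, the eigenvalues of their Gram matrix $K$ after the $N$ largest sum to at most $T\eta$. In particular,
$$\log\det(I+\sigma^{-2}K)\le N\log(1+T/\sigma^2)+T\eta/\sigma^2.\tag{3}$$

**Zolotarev's Problem.** Let $E=[z_0,\kappa^2z_0]$ with $z_0>0$ and $\kappa>1$. With $\mathbf K(\cdot)$ the complete elliptic integral of the first kind as a function of the modulus, put
$$\tau=\tau(\kappa)=2\pi\,\mathbf K(\kappa^{-2})\big/\mathbf K\big(\sqrt{1-\kappa^{-4}}\big).$$
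Minimising over $z_1,\dots,z_j\in E$ gives [3, Sect. 3]
$$e^{-\tau j}\le\min\ \max_{z\in E}\ \prod_{k\le j}\Big|\frac{z-z_k}{z+z_k}\Big|^2\le4e^{-\tau j}.\tag{4}$$

## 2 Problem Setup and Main Results

### 2.1 Input Warping

Fix $0<a<b$. A *warp* is a map $\ell:\mathcal X\to[a,b]^d$. With unit signal variance, the kernel used in [14] is
$$k_\ell(x,y)=\prod_{i=1}^d\sqrt{\frac{2\ell_i(x)\ell_i(y)}{\ell_i(x)^2+\ell_i(y)^2}}\ \exp\Big(-\frac{2(x_i-y_i)^2}{\ell_i(x)^2+\ell_i(y)^2}\Big).$$
Write $\gamma_T(\ell)$ for its information gain. The warps produced by [14, Eq. (6)] are continuous and have the form
$$\ell(x)=p+u(x)\,q,\qquad u:\mathcal X\to[0,U],\tag{5}$$
where $p,q\in(0,\infty)^d$ and $U>0$. We call warps of the form (5) *scalar*.

### 2.2 LSE with Input Warping

A *schedule* is a deterministic sequence of continuous warps $\ell^1,\dots,\ell^T$. In round $t$, the posterior $\mu_t,\sigma_t$ is computed from all earlier data with the kernel $k_{\ell^t}$. The ambiguity rule [6,14] then picks a maximiser $x_t$ of
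$$a_t(x)=\sqrt{\beta_t}\,\sigma_t(x)-|\mu_t(x)-h|,\qquad\beta_t=2+300\gamma_t(\ell^t)\log^3(t/\delta).$$
The schedule is *well specified* if $\|f\|_{k_{\ell^t}}\le1$ for every $t$. It is *$(\nu,H)$-smooth* if every $\ell^t$ has Hölder norm $\|\ell^t\|_{C^\nu}\le H$. For $\nu=0$ this is the supremum norm.

### 2.3 Theoretical Guarantees

Theorem 1 treats each scalar warp separately, and Theorem 2 finds the best bound in terms of the range alone. Theorem 3 allows several parameters, and Theorem 4 allows the warp to change.

**Theorem 1.** *Every continuous, non-constant scalar warp satisfies*
$$\gamma_T(\ell)=\Theta\left(\frac{(\log T)^{d+1}}{(\log\log T)^{d-1}}\right).$$

*Proof.* See Supplements A and B.

Thus [14, Theorem 3] is tight when $d=1$. For $d\ge2$ it can be improved by exactly $(\log\log T)^{d-1}$. In no dimension does such a warp retain the stationary order.

Ma and Scarlett [11] prove that maximisation over the unit ball of any non-constant continuous kernel on a compact domain has minimax regret $\Omega(\sqrt{T\gamma_T/\log T})$. For the warps of Theorem 1, this becomes $\Omega(\sqrt{TL^d/(\log L)^{d-1}})$.

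**Theorem 2.** *Fix $p,q,U$ in (5). Let $\kappa=\max_i(1+Uq_i/p_i)$ be the largest ratio of longest to shortest length scale in any one coordinate. Then*
$$\sup_u\gamma_T(\ell)=\frac{1+o(1)}{(d+1)!\ \tau(\kappa)}\cdot\frac{(\log T)^{d+1}}{(\log\log T)^{d-1}}.$$
*The supremum may be taken over all $u$ or over continuous $u$.*

*Proof.* See Supplement C.

The constant depends on neither the size of the domain nor the shortest length scale. As $\kappa\to\infty$, $1/\tau(\kappa)\sim(2/\pi^2)\log\kappa$.

**Theorem 3.**

*(a) Uniformly over all warps, $\gamma_T(\ell)=O(L^{d+1})$. This order is attained whenever $\ell(\mathcal X)$ has non-empty interior in $\mathbb R^d$.*

*(b) Let $1\le r\le d$ and $\ell=\Lambda\circ u$. Here $u:\mathcal X\to[0,1]^r$ is arbitrary, and $\Lambda:[0,1]^r\to[a,b]^d$ is real analytic on a neighbourhood of the cube. Then*
$$\gamma_T(\ell)=O\big(L^{d+1}/(\log L)^{d-r}\big).$$
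*This order is attained if $u$ is $C^1$ and some $r\times r$ principal minor of the Jacobian of $\ell$ is non-zero at an interior point.*

*Proof.* See Supplements A and B.

Each non-degenerate parameter therefore costs one factor $\log\log T$.

**Theorem 4.** *Fix $\nu\ge0$ and $\delta\in(0,1)$.*

*(a) For fixed $H$, every well-specified $(\nu,H)$-smooth schedule has $R_T=\tilde O(T^{(\nu+d)/(2\nu+d)})$ with probability at least $1-\delta$.*

*(b) Let $d\ge2$, and let $\ell^o\in(a,b)^d$ be a constant warp. There are a cube $\mathcal X$ and $H,c>0$ with the following property. For every large $T$, there are a sign-changing $f$ with $\|f\|_{k_{\ell^o}}\le1$ and a well-specified $(\nu,H)$-smooth schedule such that, at level $h=0$,*
$$R_T\ge c\,T^{(\nu+d)/(2\nu+d)}\quad\text{with probability at least }1-\delta.$$

*(c) Let $d\ge1$ and fix $p,q,U$. There are a cube $\mathcal X$ and $H,c>0$ such that, for every large $T$, some $(\nu,H)$-smooth schedule of scalar warps and some points $x_t$ satisfy $\sum_t\sigma_t(x_t)^2\ge c\,T^{d/(2\nu+d)}$.*

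*Proof.* See Supplement D.

For $\nu=0$ the regret in (b) is linear. Yet every kernel has length scales in a fixed range, has polylogarithmic information gain, and contains $f$ in its unit ball. These properties alone therefore cannot yield a regret bound like [14, Theorem 2]. Part (c) shows that the usual bound on the sum of variances fails even for scalar warps. Our schedules are not generated by the particular data-dependent formula of [14], and we do not claim that this formula has large regret.

## 3 Conclusion

A fixed continuous, non-constant scalar warp multiplies the order of the information gain by $\log\log T$. Its worst-case constant is determined by the dimension and the ratio of the extreme length scales. A changing warp can make the regret polynomially larger, with the exponent of a Matérn kernel as smooth as the warp. Determining the regret under the specific update of [14] remains open.

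## Supplementary Material

Put $s_i=\ell_i^2/4$ and define unit vectors in $L^2(\mathbb R^d;\mathbb C)$ by
$$\phi(x,\ell)(\omega)=\prod_i(s_i/\pi)^{1/4}\cdot\exp\Big(\mathrm i\,\omega\cdot x-\tfrac12\sum_is_i\omega_i^2\Big).$$
A Gaussian integral gives $k_\ell(x,y)=\langle\phi_x,\phi_y\rangle$, where $\phi_x=\phi(x,\ell(x))$. The RKHS consists of the functions $x\mapsto\operatorname{Re}\langle g,\phi_x\rangle$, with norm the least possible $\|g\|$.

### A Lower Bounds in Theorems 1 and 3

Split vectors as $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$. Say that $\ell$ *sweeps $r$ coordinates* if, after relabelling coordinates, there are non-degenerate boxes $Q'\subset\mathbb R^r$ and $Q''\subset\mathbb R^{d-r}$ and a map $\lambda$ on $Q'$ with the following property. For every $(w,y)\in Q'\times Q''$, some $x\in\mathcal X$ has
$$\ell(x)=(w,\lambda(w)),\qquad x''=y.$$
Nothing is assumed about $x'$.

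**Lemma 1.** *Suppose $\ell$ sweeps $r$ coordinates. There is $C_0>0$ such that, for $m\ge3$ and $n=\lfloor m/\log m\rfloor$, some $N=m^rn^{d-r}$ points have $\det K\ge e^{-C_0mN}$.*

*Proof.* Write $v_i=1/(1+s_i)$, a strictly monotone function of $\ell_i$. Choose points indexed by pairs $(j,k)$ as follows. The vector $v'$ runs with $j$ over a uniform grid of $m^r$ points in a fixed box. The vector $x''$ runs with $k$ over a uniform grid of $n^{d-r}$ points in $Q''$. The vector $v''$ depends only on $j$.

For $\xi\in\mathbb C$ and $\alpha\in\{0,\dots,m-1\}^r\times\{0,\dots,n-1\}^{d-r}$, define
$$g_\alpha(\omega)=\omega^\alpha\exp\big(\xi(\omega_1+\dots+\omega_r)-|\omega|^2/2\big).$$
Let $P_l(y;v)=\mathbb E(y+\sqrt vZ)^l$ with $Z$ standard normal. This polynomial is monic of degree $l$ in $y$. Completing the square gives
$$\int g_\alpha\phi_x=A_x(\xi)\prod_{i\le r}P_{\alpha_i}\big(v_i(\xi+\mathrm ix_i);v_i\big)\prod_{i>r}P_{\alpha_i}(\mathrm iv_ix_i;v_i),\tag{6}$$
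where $A_x$ does not depend on $\alpha$ and $|A_x(\xi)|\ge e^{-C(1+|\xi|^2)}$.

Let $D(\xi)$ be the determinant of the $N\times N$ matrix (6) with the row factors $A_x$ removed. It is a polynomial of degree at most $M=\sum_\alpha|\alpha'|$. Its coefficient of $\xi^M$ is
$$\det\big[V_{j,\alpha'}\,S^{(j)}_{k,\alpha''}\big],\qquad V_{j,\alpha'}=(v')^{\alpha'},\quad S^{(j)}_{k,\alpha''}=\prod_{i>r}P_{\alpha_i}(\mathrm iv_ix_i;v_i).$$
The uncontrolled coordinates $x'$ have disappeared. Moreover, this matrix factors as $\operatorname{diag}_j(S^{(j)})\,(V\otimes I)$.

The matrices $V$ and $S^{(j)}$ are Kronecker products. Since the $P_l$ are monic, each factor has the determinant of a Vandermonde matrix with equally spaced nodes. For $l$ nodes at spacing at least $c/l$, this determinant has modulus at least $\prod_{i<l}i!\,(c/l)^i\ge e^{-Cl^2}$. The quantity $|\det|^{1/\text{size}}$ is multiplicative under Kronecker products, and $n\le m$. Hence the coefficient of $\xi^M$ has modulus at least $e^{-CmN}$.

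By Cauchy's estimate, some $\xi$ with $|\xi|=\sqrt m$ has $|D(\xi)|\ge m^{M/2}e^{-CmN}$. Fix this $\xi$. Restoring the row factors gives
$$\Big|\det\Big[\int g_\alpha\phi_x\Big]\Big|\ge m^{M/2}e^{-CmN}.\tag{7}$$

For $l\le m$ we have $|\omega_i|^l\le m^{l/2}e^{\sqrt m|\omega_i|}$, so $\|g_\alpha\|\le m^{|\alpha|/2}e^{Cm}$. The choice of $n$ gives $m^{|\alpha''|}\le e^{dm}$. Therefore $\prod_\alpha\|g_\alpha\|\le m^{M/2}e^{CmN}$.

By the Cauchy–Schwarz inequality for Gram determinants and Hadamard's inequality, the left side of (7) is at most $\sqrt{\det K}\,\prod_\alpha\|g_\alpha\|$. The powers of $m$ cancel, and the lemma follows. ∎

Take $m=\lfloor L/(2C_0)\rfloor$ and sample each point $\lfloor T/N\rfloor$ times. Then
$$\gamma_T(\ell)\ge\frac N2\Big(\log\frac{\lfloor T/N\rfloor}{\sigma^2}-C_0m\Big)\ge c\,\frac{L^{d+1}}{(\log L)^{d-r}}.$$
It remains to check sweeping in each case.

**Theorem 1.** The interior of $\mathcal X$ is connected and dense in $\mathcal X$, so $u$ is non-constant on some cube inside it. Hence $u$ differs at the two ends of some interior segment parallel to an axis, say the first. By continuity and the intermediate value theorem, $u$ takes every value in a fixed interval on every nearby parallel segment. Since $\ell_1$ determines $u$, and so determines $\ell$, the warp sweeps one coordinate.

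**Theorem 3(a).** A box inside $\ell(\mathcal X)$ gives sweeping with $r=d$.

**Theorem 3(b).** Relabel so that the minor is the leading one. By the chain rule, the first $r$ components of $\Lambda$ have an invertible Jacobian at the relevant point. Locally, therefore, $\ell''$ is a function of $\ell'$. The map $x\mapsto(\ell'(x),x'')$ is a local diffeomorphism, so its local image contains a box. ∎

### B Upper Bounds in Theorems 1 and 3

Choose $C_1$ so that every $\phi_x$ has norm at most $T^{-1}$ outside the ball $|\omega|\le C_1\sqrt L$. Suppose that all $\phi_x$ can be approximated on this ball, with uniform error $O(T^{-1})$, from one space of dimension $N$. Extend the approximants by zero. The $L^2$ error is then $O(L^{d/4}/T)$, and (3) gives $\gamma_T=O(NL)$.

**Theorem 3(a).** On the ball, the exponent in $\phi_x$ is a quadratic in $\omega$ of modulus $O(L)$. A Taylor polynomial of $\exp$ of degree $O(L)$ therefore has error at most $T^{-1}$. The approximants are polynomials in $\omega$ of degree $O(L)$, so $N=O(L^d)$.

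**Theorem 3(b).** Put $n=\lceil5L/\log L\rceil$. On the ball, the degree-$n$ Taylor polynomial of $e^{\mathrm i\omega\cdot x}$ has error at most $(C\sqrt L/n)^n\le T^{-1}$.

It remains to approximate $G_\omega(u)=\exp(-\frac18\sum_i\Lambda_i(u)^2\omega_i^2)$. Split $[0,1]^r$ into a fixed number of cubes of side $w$. Take $w$ so small that $\Lambda$ is holomorphic near each concentric closed polydisc of radius $3w$. On these polydiscs, $|G_\omega|\le e^{CL}$.

Fix one cube, and choose $k$ distinct nodes in each coordinate interval. Interpolate $G_\omega$ by tensor Hermite interpolation, with multiplicity $n$ at each node. Let $\pi_i$ be the node polynomial in coordinate $i$, of degree $kn$. In Cauchy's formula on the polydisc, interpolation replaces each factor $(\zeta_i-u_i)^{-1}$ by
$$\frac{1-\pi_i(u_i)/\pi_i(\zeta_i)}{\zeta_i-u_i}.$$
Since $|\pi_i(u_i)/\pi_i(\zeta_i)|\le2^{-kn}$, the error is at most $Ce^{CL}2^{-kn}$. This is at most $T^{-1}$ for some $k=O(\log L)$.

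As a function of $\omega$, the interpolant is a linear combination of derivatives $\partial_u^\alpha G_\omega$ with $|\alpha|\le rn$, taken at the $k^r$ grid nodes. Each derivative equals $G_\omega$ at that node times a polynomial in $\omega$ of degree at most $2rn$. Now multiply the two approximations. Both exact factors have modulus at most one, so the error remains $O(T^{-1})$. The dimension is
$$N=O(k^rn^d)=O\big(L^d/(\log L)^{d-r}\big).$$
The case $r=1$ gives the upper bound in Theorem 1. ∎

### C Proof of Theorem 2

**Preliminaries.** Any $T$ pairs $(x_t,u_t)\in\mathcal X\times[0,U]$ can be perturbed slightly so that the $x_t$ are distinct. They then lie on the graph of a continuous $u$. Both suprema therefore equal the maximum information gain $\Gamma_T$ over arbitrary pairs.

Relabel so that $p_1/q_1$ is smallest. Use the parameter $z=s_1$, which ranges over $E=[p_1^2/4,\kappa^2p_1^2/4]$. Then $\sqrt{s_i}=(q_i/q_1)\sqrt z+c_i$ with $c_i\ge0$. Thus every $s_i(z)$ is holomorphic with positive real part on $\mathbb H=\{\operatorname{Re}z>0\}$.

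For $z\in E$, the feature equals, up to a factor bounded above and below,
$$\Phi(x,z)=\exp\Big(\mathrm i\,\omega\cdot x-\tfrac12\sum_is_i(z)\omega_i^2\Big)=\sum_\alpha x^\alpha\Phi_\alpha(z),\qquad\Phi_\alpha(z)=\frac{(\mathrm i\omega)^\alpha}{\alpha!}\Phi(0,z).$$
Gaussian moments give $\|\Phi_\alpha(z)\|^2\le C^{|\alpha|+1}/|\alpha|!$ on compact subsets of $\mathbb H$. With $n=\lceil5L/\log L\rceil$, it follows that
$$\sum_{|\alpha|>n}\|x^\alpha\Phi_\alpha\|\le T^{-2},\qquad\|\Phi_\alpha\|^2\le T^{o(1)}L^{-|\alpha|}\quad(|\alpha|\le n).\tag{8}$$
Note also that $C^n=T^{o(1)}$.

**Upper Bound.** Fix $0<\tau'<\tau$. By (4), some product $B(z)=\prod_{k\le j_0}(z-z_k)/(z+z_k)$ has $\max_E|B|^2<e^{-\tau'j_0}$. Also $|B|\to1$ at the boundary of $\mathbb H$, including infinity. Write $E_\rho$ for the closed complex $\rho$-neighbourhood of $E$. There are then $\rho>0$ and a circle $\mathcal C\subset\mathbb H$ surrounding $E_\rho$ such that
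$$|B(z)/B(\zeta)|^2\le e^{-\tau'j_0}\qquad(z\in E_\rho,\ \zeta\in\mathcal C).$$
By the residue theorem,
$$\Phi_\alpha(z)-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{B(z)^k}{B(\zeta)^k}\frac{\Phi_\alpha(\zeta)}{\zeta-z}\,d\zeta$$
lies in a space of dimension at most $kj_0$ that does not depend on $z$. By (8), the integral has squared norm at most $T^{o(1)}L^{-|\alpha|}e^{-\tau'kj_0}$.

Fix $\theta\in(0,2]$. For each $|\alpha|\le n$ with $\alpha_1\le1$, take the least $k\ge0$ with $\tau'kj_0\ge\theta L-|\alpha|\log L$. Let $W_\theta$ be the sum of the resulting spaces. Its dimension is at most
$$N_\theta=\sum_{|\alpha|\le n,\ \alpha_1\le1}\Big\lceil\frac{(\theta L-|\alpha|\log L)_+}{\tau'}+j_0\Big\rceil=\frac{(2+o(1))\,\theta^dL^d}{\tau'\,d!\,(\log L)^{d-1}}.$$

We show that $W_\theta$ also approximates the coefficients with $\alpha_1\ge2$. Let $\Psi_\alpha$ be the component of $\Phi_\alpha$ orthogonal to $W_\theta$. The heat equation $2\partial_z\Phi=\sum_i(\partial_zs_i)\,\partial_{x_i}^2\Phi$ gives
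$$(\alpha_1+1)(\alpha_1+2)\Psi_{\alpha+2e_1}=2\partial_z\Psi_\alpha-\sum_{i>1}(\partial_zs_i)(\alpha_i+1)(\alpha_i+2)\Psi_{\alpha+2e_i}.$$
Let $M_k$ be the maximum of $\|\Psi_\alpha(z)\|$ over $|\alpha|\le n$, $\alpha_1=k$ and $z\in E_{\rho(1-k/n)}$. Cauchy's estimate for the derivative yields $M_{k+2}\le(Cn)^2M_k/((k+1)(k+2))$. Hence
$$M_k\le\frac{(Cn)^k}{k!}\max(M_0,M_1)\le e^{Cn}\max(M_0,M_1)\le T^{-\theta/2+o(1)}.$$
With (8), every feature is within squared distance $T^{-\theta+o(1)}$ of $W_\theta$. So the eigenvalues of any $T$-point Gram matrix after the first $N_\theta$ sum to at most $T^{1-\theta+o(1)}$. This also holds for $\theta=0$ with $N_0=0$.

Fix an integer $J\ge1$. For $0\le i\le J$, each eigenvalue with index in $(N_{i/J},N_{(i+1)/J}]$ contributes at most $(1-i/J+o(1))L$ to $\log\det(I+\sigma^{-2}K)$. All later eigenvalues together contribute $o(1)$. Summation by parts gives
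$$2\Gamma_T\le(1+o(1))\frac LJ\sum_{i=1}^JN_{i/J}.$$
Let $T\to\infty$, then $J\to\infty$ and $\tau'\uparrow\tau$. Since $\int_0^1\theta^d\,d\theta=1/(d+1)$, the upper bound follows.

**Lower Bound.** Choose nodes greedily. Put $B_j(z)=\prod_{k\le j}(z-z_k)/(z+z_k)$, where $z_j$ maximises $|B_{j-1}|$ on $E$. By (4), $|B_{j-1}(z_j)|^2\ge e^{-\tau j}$. Consider the vectors $\Phi_\alpha(z_j)$ indexed by
$$\mathcal I=\{(j,\alpha):\ j\ge1,\ \alpha_1\le1,\ \tau j+|\alpha|\log L\le L\},$$
ordered first by $j$ and then by $|\alpha|$. We claim that each has squared distance at least
$$T^{-o(1)}e^{-\tau j}L^{-|\alpha|}\tag{9}$$
from the span of its predecessors.

The rational function $G(z)=B_{j-1}(z)/(1+z)^2$ is the Laplace transform of a function $\eta$. On the imaginary axis, $|G|+|\partial_zG|\le Cj/(1+|z|^2)$. Fourier inversion therefore gives $|\eta(y)|\le Cj/(1+y)$. Put
$$g_1(\omega_1)=|\omega_1|\,\omega_1^{-\alpha_1}\eta(\omega_1^2/2).$$
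Then $\|g_1\|\le Cj$. For $l\in\{0,1\}$, the integral $\int g_1\,\omega_1^le^{-z\omega_1^2/2}\,d\omega_1$ equals $2G(z)$ if $l=\alpha_1$, and vanishes by parity otherwise.

Let $g_2$ be the normalised Hermite function of index $(\alpha_2,\dots,\alpha_d)$ for the Gaussian $\exp(-\frac12\sum_{i>1}s_i(z_j)\omega_i^2)$. When $d=1$, take $g_2=1$. The product $g_1g_2$ annihilates every predecessor. For earlier nodes this holds because $G(z_k)=0$. At the same node it holds by parity or by Hermite orthogonality.

The pairing of $g_1g_2$ with $\Phi_\alpha(z_j)$ has modulus at least $|G(z_j)|\,c^{|\alpha|+1}/\sqrt{\alpha!}$. Since $\alpha!\le L^{|\alpha|}$, (9) follows. The Gram matrix $K_{\mathcal I}$ of these vectors thus satisfies
$$\log\det(TK_{\mathcal I})\ge\sum_{\mathcal I}\big(L-\tau j-|\alpha|\log L-o(L)\big)=\frac{(2+o(1))L^{d+1}}{\tau\,(d+1)!\,(\log L)^{d-1}}.\tag{10}$$

Finally, we recover these vectors from samples. Take a uniform grid of $(n+1)^d$ points in a fixed cube inside $\mathcal X$. Its Lagrange polynomials have coefficients bounded by $C^n$, because their one-dimensional denominators are at least $k!\,(n-k)!\,(c/n)^n\ge C^{-n}$. By (8), each $\Phi_\alpha(z_j)$ is a combination of the grid features at $z_j$ with coefficients of size $T^{o(1)}$, up to an error of norm $T^{-2+o(1)}$.

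Divide the samples evenly among the grid points and the nodes $j\le L/\tau$, so that each pair is sampled $T^{1-o(1)}$ times. Write $\phi_t$ for the sampled features. By Cauchy–Schwarz, for some $T'=T^{1-o(1)}$,
$$T'\sum_{\mathcal I}\Phi_\alpha(z_j)\otimes\Phi_\alpha(z_j)\preceq\sum_t\phi_t\otimes\phi_t+\mathcal E,\qquad\mathcal E\succeq0,\quad\operatorname{tr}\mathcal E\le1.$$
For positive operators, $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$. Hence
$$2\Gamma_T\ge\log\det(\sigma^{-2}T'K_{\mathcal I})-\sigma^{-2}.$$
Replacing $T$ by $\sigma^{-2}T'$ changes (10) by $o(L|\mathcal I|)$, which is of lower order. ∎

### D Proof of Theorem 4

For each $t$, apply (2) to the deterministic kernel $k_{\ell^t}$ with failure probability $\delta/(2t^2)$. We have $\gamma_t(\ell^t)\ge\frac12\log(1+t/\sigma^2)$. So there is a constant $t_0$ such that, for any well-specified schedule, with probability at least $1-\delta$,
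$$|\mu_t(x)-f(x)|\le\tfrac12\sqrt{\beta_t}\,\sigma_t(x)\qquad(t\ge t_0,\ x\in\mathcal X).\tag{11}$$
In parts (a) and (b) we work on this event.

**Part (a).** The case $\nu=0$ is trivial, since $|f-h|\le2$. Let $\nu>0$ and $f(x^*)=h$. For $t\ge t_0$, (11) gives $a_t(x_t)\ge a_t(x^*)\ge0$. Hence $|f(x_t)-h|\le2\sqrt{\beta_t}\,\sigma_t(x_t)$. By Theorem 3(a), $\max_t\beta_t$ is polylogarithmic in $T$.

Put $\rho=T^{-1/(2\nu+d)}$ and partition $\mathcal X$ into $O(\rho^{-d})$ cells of diameter at most $\rho$. Split the visits to each cell into consecutive batches of size $\lceil\rho^{-2\nu}\rceil$, the last possibly smaller. There are $O(\rho^{-d}+T\rho^{2\nu})=O(\rho^{-d})$ batches.

The map $\phi(x,\ell)$ is smooth, so the unit balls of all the $k_{\ell^t}$ are uniformly bounded in $C^\nu$. On a cell, any $e$ admissible in (1) therefore equals $\theta\cdot\psi(x)+O(\rho^\nu)$. Here $\psi$ lists the monomials of degree below $\nu$, and $|\theta|\le C$.

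Let $V_t=I+\sum_s\psi(x_s)\psi(x_s)^\top$, summed over the earlier members of the batch containing $t$. The constraint in (1) and the batch size give $\theta^\top V_t\theta\le C$. Thus
$$\sigma_t(x_t)^2\le C\rho^{2\nu}+C\,\psi(x_t)^\top V_t^{-1}\psi(x_t).$$
The last quadratic form is bounded, so it is at most a constant times the increment of $\log\det V_t$. Each batch therefore contributes $O(L)$, and $\sum_t\sigma_t(x_t)^2=O(\rho^{-d}L)$. Cauchy–Schwarz completes the proof.

**Part (b).** At $(0,\ell^o)$, the vectors $\phi,\partial_{x_1}\phi,\partial_{\ell_1}\phi,\partial_{\ell_2}\phi$ are linearly independent. Indeed, they span the same real space as $\phi$ times $1,\mathrm i\omega_1,\omega_1^2,\omega_2^2$. We can therefore choose functions
$$F(x,\ell)=\operatorname{Re}\langle g_F,\phi(x,\ell)\rangle,\qquad G(x,\ell)=\operatorname{Re}\langle g_G,\phi(x,\ell)\rangle$$
whose value and three corresponding derivatives at $(0,\ell^o)$ are $(0,1,1,0)$ and $(0,0,0,1)$, respectively.

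Keep $\ell_3,\dots,\ell_d$ fixed. The implicit function theorem gives an analytic map $\lambda(x,v)$ near $(0,0)$, with $\lambda(0,0)=\ell^o$, such that
$$F(x,\lambda(x,v))=F(x,\ell^o),\qquad G(x,\lambda(x,v))=v.\tag{12}$$
Choose $w\in(0,1]$ so that $\lambda$ is defined near $[-w,w]^{d+1}$ with values in $[a,b]^d$. Let $\mathcal X=[-w,w]^d$. The function $F(\cdot,\ell^o)$ changes sign at the origin. Fix a cube $Q\subset\mathcal X$ on which it is bounded below by a positive constant.

Put $k=\lfloor T^{1/(2\nu+d)}\rfloor$, $J=k^d$ and $\epsilon=wk^{-\nu}$. Divide $Q$ into $J$ equal cubic cells. Let $v_j$ be a rescaled copy of a fixed non-negative smooth bump, supported in the interior of cell $j$, with maximum $\epsilon$ at the centre $y_j$. Define
$$\ell^t(x)=\lambda\big(x,v_{j(t)}(x)\big),\qquad j(t)\equiv t\pmod J,\qquad f=\epsilon F(\cdot,\ell^o)/\|g_F\|.$$
The bumps, and hence the warps, have $C^\nu$ norm bounded independently of $T$.

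By the first identity in (12), $f$ has norm at most $\epsilon\le1$ for $k_{\ell^o}$ and for every $k_{\ell^t}$. In particular $|f|\le\epsilon$. By the second identity, the bump $v_{j(t)}$ itself has norm at most $\|g_G\|$ for $k_{\ell^t}$.

Call a cell *heavy* if its interior receives more than $8T/J$ samples during the run. At most $J/8$ cells are heavy, and each cell is scheduled at most $2T/J$ times. So $j=j(t)$ is not heavy in at least $3T/4$ rounds. In these rounds,
$$\sum_{s<t}v_j(x_s)^2\le8T\epsilon^2/J\le C.$$
Using a multiple of $v_j$ in (1) gives $\sigma_t(y_j)\ge c_1\epsilon$. For $t\ge t_0$, (11) then yields
$$\sqrt{\beta_t}\,\sigma_t(x_t)\ge a_t(x_t)\ge a_t(y_j)\ge\tfrac12\sqrt{\beta_t}\,c_1\epsilon-\epsilon.$$
Since $\beta_t\to\infty$ uniformly over warps, at least $3T/4-O(1)$ rounds have $\sigma_t(x_t)\ge c_1\epsilon/4$.

Few of these rounds sample outside $Q$. There, every warp agrees with the single warp $\ell^*=\lambda(\cdot,0)$. Discarding the observations in $Q$ can only increase posterior variances, so
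$$\sum_{t:\,x_t\notin Q}\sigma_t(x_t)^2\le C\gamma_T(\ell^*)=O(L^{d+1}).$$
The number of such rounds is therefore $O(L^{d+1}/\epsilon^2)=o(T)$. For large $T$, at least $T/2$ samples fall in $Q$, and each has regret at least $c\epsilon$. Hence $R_T\ge cT\epsilon/2$, which has the stated order.

**Part (c).** Along the family (5), the vectors $\phi$ and $\partial_u\phi$ are linearly independent at $(x,u)=(0,U/2)$. Choose $G$ with value $0$ and $u$-derivative $1$ there. Solve only the second equation of (12), now within this family. Use the same bumps and schedule with $Q=\mathcal X$, and take $x_t=y_{j(t)}$. No cell is heavy, so $\sigma_t(x_t)\ge c_1\epsilon$ in every round. Thus $\sum_t\sigma_t(x_t)^2\ge c_1^2T\epsilon^2\ge cT^{d/(2\nu+d)}$. ∎
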